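# How Long Must Bob Wait? The Price of Time-Truthfulness in Online Mobile Crowdsourced Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract—** In mobile crowdsourced sensing, a crowdsourcer with a fixed budget buys data from users who come and go during $T$ time steps. Zhao, Li and Ma gave one mechanism that answers users on arrival, and another that aims at *time-truthfulness* by settling payments at departure. We study how far such mechanisms can be improved in large markets with uniformly random arrival times and monotone submodular values. First, for large $T$, no cost- and time-truthful mechanism guarantees a fraction $1-1/e-\delta$ of the optimum, where $\delta>0$ is a very small absolute constant. This holds for coverage functions, even with unlimited waiting and truthfulness in expectation. On the same markets, a mechanism that is only cost-truthful beats $1-1/e$. Second, suppose that users must be answered within $\Delta$ steps and that no user is worth more than a $1/\ln(T/\Delta)$ fraction of the optimum. Then the best competitive ratio of a universally truthful mechanism is $(1+o(1))\sqrt{\frac12\ln(T/\Delta)}$ as $T/\Delta\to\infty$. The matching mechanism is efficient and satisfies consumer sovereignty.

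## I. Introduction

Mobile crowdsourced sensing (MCS) builds traffic, noise and signal maps from smartphone readings. Users have to be paid for these readings. Each user is available only for a limited period, and it may misreport both that period and its cost.

Zhao, Li and Ma [1] modeled this as an online auction with a budget and a monotone submodular value. Their mechanism *OMZ* answers every user on arrival, but a patient user can profit by appearing late. Their mechanism *OMG* is meant to remove this incentive. It keeps a user's case open until departure and pays the best price seen in between. They assert without proof that this change loses little value.

Two questions remain. Must time-truthfulness lose value at all? The natural target is the fraction $1-1/e$, which is optimal offline for large additive markets [2]. And must users be kept waiting? Under *OMG*, an early user may learn its payment only when the campaign ends.

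We answer both questions for large markets with uniformly random arrival times. All mechanisms below are individually rational and budget feasible.

- **Unlimited waiting does not recover $1-1/e$** (Theorem 1). For large $T$, there are coverage markets on which every mechanism that is truthful in expectation stays a constant below $1-1/e$. A cost-truthful mechanism that ignores departure times exceeds $1-1/e$ on them. The constant is tiny, so this result is qualitative.
- **Limited waiting has an exact asymptotic price** (Theorems 2 and 3). Let the response time be $\Delta$, and let $L=\ln(T/\Delta)$. Every universally truthful mechanism has ratio at least $\sqrt{L/2}-o(1)$ for a linear rank function, however large the market is. Our mechanism *OMR* attains $(1+o(1))\sqrt{L/2}$ for every monotone submodular function, provided that no user is worth more than $1/L$ of the optimum.

Both lower bounds use the fact that a price offered late is also owed to patient users who came early, before the crowdsourcer could tell what they were worth. The main idea behind *OMR* is to learn prices from users it does not try to hire. It makes uniformly random offers to a small group, and recovers the value of its sample through a still smaller group.

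Section II gives the model. Sections III and IV prove the lower bounds, and Section V presents *OMR*. Section VI discusses related work, and Section VII concludes.

## II. System Model and Problem Formulation

We follow the model of [1], but use none of its theorems. The crowdsourcer has a budget $B$ and a deadline $T$. User $i$ has a type $(a_i,d_i,\Gamma_i,c_i)$, consisting of an arrival step, a departure step, a verifiable service and a cost $c_i\ge0$. It reports $(\hat a_i,\hat d_i,\Gamma_i,b_i)$ at step $\hat a_i$, subject to $a_i\le\hat a_i\le\hat d_i\le d_i$. The number of users is unknown, and their names carry no information.

The mechanism selects a set $\mathcal S$ of winners. A winner receives $p_i$ and has utility $p_i-c_i$. A loser receives nothing. The value $V(\mathcal S)$ is a publicly known monotone submodular function of the winners' services, with $V(\emptyset)=0$. We write $V_i(X)=V(X\cup\{i\})-V(X)$. The largest value of a set of total cost at most $B$ is denoted by $\mathrm{OPT}$.

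We use the **secretary model**. An adversary fixes each user's service, cost and patience. The arrival steps are independent and uniform in $\{1,\dots,T\}$. A user departs when its patience ends, or at $T$ if that is earlier. A market is **$\omega$-large** if $V(\{i\})\le\mathrm{OPT}/\omega$ for all $i$.

**Definition 1 (Response Time).** A mechanism has response time $\Delta$ if the selection and payment of every user $i$ are final by the end of step $\min\{\hat d_i,\hat a_i+\Delta-1\}$.

Thus *OMZ* has $\Delta=1$, while $\Delta=T$ adds no restriction to the model of [1]. We consider the following properties.

- **Computational efficiency:** each step takes polynomial time, given value queries.
- **Individual rationality:** every winner is paid at least its bid.
- **Budget feasibility:** the payments never total more than $B$.
- **Truthfulness:** whatever the others report, no user gains by misreporting its cost or its times. A mechanism is *universally truthful* if this holds for every outcome of its coins, and *truthful in expectation* if it holds on average over them. It is *cost-truthful* if misreporting the cost alone never helps.
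- **Consumer sovereignty:** with the other reports fixed, each user wins with a small enough positive bid.
- **Competitiveness:** a mechanism is $R$-competitive on $\omega$-large markets if $\mathbb E[V(\mathcal S)]\ge\mathrm{OPT}/R$ on each of them.

The lower bounds assume neither efficiency nor sovereignty.

## III. Lower Bound under Unlimited Response Time Case

### A. Market Design

Let $\alpha=1-1/e$ and $\psi(x)=\max\{x-\frac12,0\}$. Fix the constants
$$k=10^5,\quad M=k^{3k+1},\quad Q=kM,\quad \beta=\tfrac1{12},\quad \rho=\tfrac{\beta}{8Q},\quad \eta=16\rho .$$
Assume $T\ge k^3M$, and put $m=\lfloor T/(4Q)\rfloor\ge T/(8Q)$.

There are $n$ disjoint *regions*, and we let $n\to\infty$. The points of interest in a region form the set $\{1,2,3\}\times[k]^M$. They have equal weights, which sum to $3$. The value $V$ is the total weight covered. There are two kinds of service.

- The *strip* is $\{1\}\times[k]^M$. Its value is $1$.
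- For $j\in[M]$ and $a\in[k]$, the *part* $(j,a)$ is $\{1,2,3\}\times\{x:x_j=a\}$. The $k$ parts with the same $j$ partition the region, and we call them *siblings*.

For $0\le x\le\alpha$ define the nondecreasing functions
$$G_P(x)=\frac{\beta-\beta\psi(x)}{1-x},\qquad G_I(x)=\frac{\beta+(\beta+\rho)\psi(x)}{1-x},$$
and keep them constant beyond $\alpha$. Their sum $G$ satisfies $G(\alpha)<\frac12$. A user is *patient* if it stays until $T$, and *impatient* if it departs in its arrival step. Independently, each region is of one of three kinds.

- A *quiet* region has one user, who covers the strip. The probability that the region is quiet with a patient user of cost at most $x$ is $G_P(x)$. For an impatient user it is $G_I(x)$.
- A *busy* region occurs with probability $\eta$. It has $Q$ strip users of cost $\frac12$. Each part, independently with probability $k^{-3}$, has one user of cost $3/(ek)$. All these users are impatient.
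- Otherwise the region is empty.

The *reference solution* takes every quiet user and, in each busy region, one complete set of siblings if there is one. Let $\bar c$ be its expected cost per region. The budget is $B=n\bar c+n^{2/3}$.

The impatient quiet users make high prices slightly attractive. However, a high price offered early overpays in busy regions, which still look quiet. A high price offered only late must also be granted to the early patient users.

### B. Market Analysis

Fix an individually rational, budget feasible mechanism that is truthful in expectation. The *profit* from a region is the value obtained there minus the payments made there. Hence $V(\mathcal S)$ is at most $B$ plus the total profit. We bound the profit from quiet regions (Lemma 1) and busy regions (Lemma 2), and then estimate the optimum (Lemma 3).

Fix a region. Suppose that its only user is a strip user of cost $\frac12$ arriving at step $t$. Let $u_t$ be this user's expected utility if it is impatient, and $u'_t$ if it is patient. The expectation is over the coins and the other regions. A patient user can pose as a later impatient one, so
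$$u'_t\ge u_s\qquad\text{for all } s\ge t. \tag{1}$$
Let $\bar u$ and $\bar u'$ be the averages of $u_t$ and $u'_t$ over $t\le m$.

**Lemma 1.** *The quiet case contributes at most $2\beta+\rho\bar u$ to the expected profit of the region.*

*Proof.* Fix the lone user's arrival and departure. Let $x(c)$ and $U(c)$ be its winning probability and expected utility at cost $c$. Both vanish for $c>B$. By Myerson's characterization [3], $x$ is nonincreasing and $U(c)=\int_c^\infty x$. So there is a random price $X\ge0$ with $\Pr[X\ge c]=x(c)$ for almost all $c$, and $U(\frac12)=\mathbb E\psi(X)$.

The profit at cost $c$ is $(1-c)x(c)-U(c)$. This equals $\mathbb E[(1-X)\mathbf 1\{X\ge c\}]$ for almost all $c$, and is at most that quantity at $c=0$. The cost distributions have densities apart from an atom at $0$. The contribution is therefore at most $\mathbb E[(1-X)G_P(X)]$ or $\mathbb E[(1-X)G_I(X)]$, according to the user's patience.

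For all $x\ge0$,
$$(1-x)G_P(x)\le\beta-\beta\psi(x),\qquad (1-x)G_I(x)\le\beta+(\beta+\rho)\psi(x).$$
For $x>\alpha$, the first inequality uses $G_P(\alpha)\ge\beta$. Averaging over the arrival step bounds the contribution by
$$2\beta+\frac\rho T\sum_t u_t-\frac\beta T\sum_t(u'_t-u_t).$$
By (1), $\bar u\le\bar u'$, and $u_s\le\bar u'$ for $s>m$. So the middle term is at most $\rho\bar u'$. All terms of the last sum are nonnegative, and $\beta m/T\ge\rho$. Hence at least $\rho(\bar u'-\bar u)$ is subtracted. ∎

Write $\Phi=3(1-2/e)$.

**Lemma 2.** *Given that the region is busy, its expected profit is at most $\Phi+15/k-\bar u/16$.*

*Proof.* Profit equals welfare (value minus true cost) minus the users' utilities, which are nonnegative.

Fix a strip user and a step $t\le m$. The region has at most $2Q$ users. With probability at least $(1-2Qt/T)/T\ge1/(2T)$, this user arrives at $t$ and all the others arrive later. It must then be answered on the same information as in a quiet region, so its expected utility is $u_t$. The utilities thus total at least $Qm\bar u/(2T)\ge\bar u/16$ in expectation.

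We turn to the welfare. Suppose that $j$ parts are bought, no two of them siblings. Let $s\in\{0,1\}$ indicate whether a strip is bought. The uncovered fraction is $e^{-y}=(2/3)^s(1-1/k)^j$, where $y\le s\ln\frac32+j/(k-1)$. Put $\gamma=(1-1/k)/e$. Since $\frac3e\ln\frac32<\frac12$, the cost is at least $3\gamma y$. The welfare is then at most
$$3(1-e^{-y}-\gamma y)\le3(1-\gamma+\gamma\ln\gamma)\le3(1-2\gamma)\le\Phi+3/k .$$

If more than $3k$ parts are bought, the welfare is negative. Otherwise, buying two siblings requires one of two events.

- Two siblings arrive in the same step. This has probability at most $Mk^2/T\le1/k$.
- One of the first $3k$ parts bought has a sibling that arrives in a later step. Given any history, an unseen part is present with probability at most $k^{-3}$. So this has probability at most $3k\cdot k\cdot k^{-3}=3/k$.

The welfare never exceeds $3$, so these events add at most $12/k$. ∎

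Define
$$\bar\psi=\int_0^\alpha\frac{\psi(x)}{1-x}\,dx=\frac1e-\frac{\ln2}2\in(0.021,0.022),\qquad \Lambda=2\beta+\rho\bar\psi+\eta\Phi .$$

**Lemma 3.** *We have $\alpha\,\mathbb E[\mathrm{OPT}]\le B+n\Lambda$. With probability $1-o(1)$, we have $\alpha\,\mathrm{OPT}\ge B+n(\Lambda-\eta/k)-o(n)$.*

*Proof.* Consider $\alpha$ times value minus cost, region by region. A quiet user contributes $\alpha-c\ge0$. The expectation of this contribution is $\int_0^\alpha G=2\beta+\rho\bar\psi$. In a busy region, every user costs at least $1/e$ times its value, so any set contributes at most $3(\alpha-1/e)=\Phi$. This proves the first claim.

A complete set of siblings contributes exactly $\Phi$. One exists with probability $1-(1-k^{-3k})^M\ge1-e^{-k}$. By Chebyshev's inequality, with probability $1-o(1)$ the cost and the value of the reference solution are both within $n^{2/3}$ of their means. The solution is then feasible, and the second claim follows. ∎

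The next lemma shows that the loss on these markets is due to time-truthfulness.

**Lemma 4.** *For large $n$, some individually rational, budget feasible and cost-truthful mechanism obtains $\mathbb E[V(\mathcal S)]>\alpha\,\mathbb E[\mathrm{OPT}]$ on this random market. It answers on arrival and ignores departure times.*

The proof is in Appendix A.

**Theorem 1.** *There are absolute constants $\delta>0$ and $T_0$ with the following property. For all $T\ge T_0$ and all $\omega$, there are a coverage function and a budget for which no individually rational, budget feasible mechanism that is truthful in expectation guarantees $(1-1/e-\delta)\mathrm{OPT}$ on all $\omega$-large markets.*

*Proof.* Take $\delta=\rho/200$, and define $Y$ by $\alpha Y=B+n(\Lambda-\eta/k)$. By Lemma 3, with probability $1-o(1)$ the market is $\omega$-large and $\mathrm{OPT}\ge Y-o(n)$. In particular, $Y\le3n+o(n)$. The guarantee would give $\mathbb E[V(\mathcal S)]\ge\alpha Y-0.015\rho n-o(n)$.

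Since $\eta=16\rho$, the terms in $\bar u$ from Lemmas 1 and 2 cancel. Therefore
$$\mathbb E[V(\mathcal S)]\le B+n\big(2\beta+\eta(\Phi+15/k)\big)=\alpha Y-\rho n(\bar\psi-256/k)\le\alpha Y-0.018\rho n .$$
For large $n$ this is a contradiction. ∎

## IV. Lower Bound under Bounded Response Time Case

### A. Market Design

A service is now a vector in $\mathbb F_2^n$, and $V(\mathcal S)$ is the rank of the winners' vectors. In other words, the crowdsourcer counts independent linear measurements. All users stay until $T$. We fix $T$, $\Delta$ and $\omega$, and let $n\to\infty$. Assume $L=\ln(T/\Delta)\ge20$, and put $\epsilon=1/L$.

Let $Y_h=\frac12\epsilon^2n(1+\epsilon)^{-h}$ for $h=0,\dots,H$, where $H$ is the first index with $Y_H\le n/T$. Then $H$ does not depend on $n$, and $\sum_hY_h\le\epsilon n$.

In the *base market*, class $h$ has a Poisson number of users with mean $Y_h$, each of cost $c_h=B/Y_h$. A further class of *free* users has cost $0$ and Poisson mean $n-\sum_hY_h\ge(1-\epsilon)n$. All vectors are independent and uniform.

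Call step $t$ *early* if $t+\Delta-1\le T/L^5$. For such a step put
$$r_t=\lceil(1+\epsilon)n(t+\Delta-1)/T\rceil .$$
*Scenario $(t,h)$* differs from the base market in one respect. A hidden uniform $n\times r_t$ matrix $A$ is drawn, and each user outside class $h$ receives the vector $Ax$ for a fresh uniform $x$. All these users together are then worth at most $r_t$.

### B. Market Analysis

Consider an individually rational, budget feasible and universally truthful mechanism with response time $\Delta$. Suppose that it is $R$-competitive on $\omega$-large markets, where $1\le R\le\sqrt L$.

A *probe* is one additional user with a uniform vector in $\mathbb F_2^n$. By the Mecke formula for Poisson processes, an expected sum over a class equals the mean size of the class times the expectation for a probe added to it. Let $P_t$ be the payment to a free probe that arrives at step $t$.

**Lemma 5.** *In the base market, for every early $t$ and every $h$,*
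$$\Pr[P_t\ge c_h]\ge\frac1R-\frac{r_t}{Y_h}-\frac tT-o(1).$$

*Proof.* We first work in scenario $(t,h)$. With probability $1-o(1)$, class $h$ has $(1\pm o(1))Y_h$ users with linearly independent vectors. The market is then $\omega$-large, and $\mathrm{OPT}\ge(1-o(1))Y_h$. So the expected number of winners in class $h$ is at least $(1-o(1))Y_h/R-r_t$.

In expectation, at most $Y_ht/T$ of them arrive before step $t$. Hence, for some $a\ge t$, a probe reporting arrival $a$ and cost $c_h$ wins with at least the stated probability. When it wins, it is paid at least $c_h$. A free probe arriving at $t$ could send that report. By universal truthfulness, $P_t\ge c_h$ in every such outcome. This proves the bound in the scenario.

The payment $P_t$ depends only on the coins and on the reports up to step $t+\Delta-1$. With probability $1-o(1)$, at most $(1+\epsilon/2)n(t+\Delta-1)/T$ users have arrived by then, and their coefficient vectors $x$ are linearly independent. On this event the vectors $Ax$ are independent and uniform. So the laws of these reports in the scenario and in the base market differ by $o(1)$ in total variation. ∎

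**Theorem 2.** *Let $L=\ln(T/\Delta)\ge20$, let $\omega$ be arbitrary, and suppose that $2R^2<L-5\ln L-6$. For the rank function on $\mathbb F_2^n$ with $n$ large, no individually rational, budget feasible and universally truthful mechanism with response time $\Delta$ is $R$-competitive on $\omega$-large markets.*

*Proof.* Suppose that there is one. Then $1\le R\le\sqrt L$. Fix an early $t$ and a price $0<x\le B/r_t$. Since $B/r_t\le c_H$, there is a smallest $c_h\ge x$, and it satisfies $c_h\le(1+\epsilon)x+c_0$. Moreover, $r_t/Y_0+t/T\le4L^{-3}<\epsilon/R$. For large $n$, Lemma 5 gives
$$\Pr[P_t\ge x]\ge\frac{1-\epsilon}R-\frac{(1+\epsilon)r_tx}B .$$
The right side reaches zero at some $x\le B/r_t$. Integrating up to that point yields
$$\mathbb E[P_t]\ge\frac{(1-\epsilon)^2B}{2(1+\epsilon)R^2r_t}.$$
For large $n$ we have $r_t\le(1+2\epsilon)n(t+\Delta-1)/T$. Summing the payments to free users in the base market gives
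$$B\ge\frac{(1-\epsilon)n}T\sum_{t\text{ early}}\mathbb E[P_t]\ge\frac{(1-6\epsilon)B}{2R^2}\sum_{j=\Delta}^{\lfloor T/L^5\rfloor}\frac1j\ge\frac{B(L-5\ln L-6)}{2R^2},$$
a contradiction. ∎

## V. Online Mechanism under Bounded Response Time Case

### A. Mechanism Design

The proof of Theorem 2 suggests making offers to a $1/R$ fraction of the users, at uniformly distributed prices. Two difficulties arise. The price scale must be learned without paying for the users who reveal it. Yet those users may carry most of the market's value, which must then be recovered without raising anybody's price.

Assume that $L=\ln(T/\Delta)$ is at least a large absolute constant $L_0$. In this section put
$$\epsilon=L^{-1/10},\quad q=(1-6\epsilon)\sqrt{2/L},\quad g=\epsilon^7,\quad \bar q=1-q-g,\quad t_0=e^{-L},\quad t_1=\epsilon^8 .$$
Note that $\epsilon^5\le q\le1.5\epsilon^5$. The *share* of user $i$ over a set $W$ is
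$$\sigma_i(W)=\min\Big\{\frac{V_i(W)}{V(W)+V_i(W)},\ \epsilon^4\Big\},$$
and it is $0$ if $V_i(W)=0$. A share can only fall as $W$ grows.

Each user independently becomes a *prospect* with probability $q$, a *stand-in* with probability $g$, and a *scout* otherwise. It also receives independent uniform numbers $\xi_i,\lambda_i\in(0,1)$. Its *virtual time* is $\tau_i=(\hat a_i-\xi_i)/T$, which is uniform in $(0,1)$ under truthful reports. A scout is *active* if $\tau_i\le t_1$. A stand-in has a *base time* $s_i=\lambda_it_1$.

The mechanism keeps a sample set $W$, whose members need not be hired. Let $W_t$ be this set at virtual time $t$, and let $N_t=V(W_t)$. The budget is divided as follows:

- a purse of $(1-3\epsilon)B$ for prospects;
- a purse of $\epsilon B$ for stand-ins with $s_i\le t_0$;
- a purse of $\epsilon B$ for the other stand-ins;
- $\epsilon B$ for *token prices*. The $j$-th user in virtual time has token price $2^{-j}\epsilon B$.

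**Algorithm 1: Online Mechanism with Bounded Response Time (*OMR*).** Start with $W=\emptyset$. Handle the events below in increasing virtual time, breaking ties by $\xi_i$.

1. At time $\tau_i$, add an active scout $i$ to $W$ if $b_i\le qB\sigma_i(W)$.
2. At time $t=\max\{\tau_i,t_0\}$, compute a *quote* for each non-scout $i$ with $\hat d_i\ge\lceil t_0T\rceil$.
   - A prospect is quoted $\lambda_iqB\sigma_i(W_t)$.
   - For a stand-in, let $r=\min\{t,s_i\}$. It is quoted $qB\sigma_i(W_r)$ if $N_r\ge\epsilon^2N_t$, and $0$ otherwise.
3. This user's *offer* is the smaller of its quote and the balance of its purse. If $b_i$ is at most the offer, deduct the offer from the purse. Users without a quote have offer $0$.
4. A user's *price* is the larger of its offer and its token price. The user wins, and is paid this price, if its bid does not exceed it.

Scouts are answered on arrival, and quoted users when they are quoted. The remaining users leave before step $\lceil t_0T\rceil=\Delta$ and are answered on departure.

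### B. Mechanism Analysis

We first verify the properties that hold on every input (Lemmas 6 and 7). We then control the spending (Lemmas 8 and 9) and bound the value (Lemmas 10 and 11).

**Lemma 6.** *OMR has response time $\Delta$. It is computationally efficient, individually rational and budget feasible, and it satisfies consumer sovereignty.*

*Proof.* A user who is not answered on arrival is answered by step $\Delta$, and no later than its departure. Each user needs $O(1)$ value queries on prefixes of $W$. Winners are paid at least their bids. The purses and the token prices total at most $B$. Every price is positive and, as the next proof shows, independent of the user's own bid. ∎

**Lemma 7.** *OMR is universally truthful.*

*Proof.* Fix the coins and the other reports. The token price of user $i$ depends only on $\hat a_i$ and does not increase with it. This settles the case of a scout.

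Until a non-scout $i$ is handled, $W$ and the purses evolve exactly as in the run without $i$. Along that run $W_t$ grows and the balances fall, so both kinds of quote, and the resulting offer, are nonincreasing. Reporting a smaller interval can only postpone or cancel the offer. Hence the price does not depend on $b_i$, and the true interval maximizes it. ∎

From now on, reports are truthful and $v=\max_iV(\{i\})\le\epsilon^{10}\mathrm{OPT}$, with $\mathrm{OPT}>0$. Write $W=W_{t_1}$ and $N=N_{t_1}$ for the final sample and its value.

User $i$ is *eligible* at time $s$ if $c_i\le qB\sigma_i(W_s)$. In that case put $\mu_i(s)=V_i(W_s)$ and $z_i(s)=\sigma_i(W_s)$. Otherwise both are $0$. Both are nonincreasing in $s$. Let $Z(s)$ be the sum of $z_i(s)$ over all users other than active scouts.

**Lemma 8.** *With probability $1-O(\epsilon^7)$, we have $Z(s)\le(1+5\epsilon)/s$ for all $s\in[t_0,t_1]$.*

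The proof is in Appendix B.

The *demand* of a group of users is the sum of those quotes that are at least the corresponding bids. If the demand on a purse is at most its size, every user of that purse who bids at most its quote is offered the full quote.

**Lemma 9.** *(a) The prospects' demand exceeds their purse with probability $O(\epsilon^7)$. (b) The demand of stand-ins with $\tau_i\le t_1$ and $s_i>t_0$ exceeds $\epsilon B/2$ with probability $O(\epsilon)$.*

*Proof.* Condition on the active scouts and their times, and suppose that the bound of Lemma 8 holds. The other users remain independent. Their probabilities increase by a factor of at most $1/(1-t_1)$.

(a) A prospect contributes at most $\lambda_iqBz_i(s)$, where $s$ is the point of $[t_0,t_1]$ nearest to $\tau_i$. The sum of these bounds has mean at most
$$\frac{(1+5\epsilon)q^2B}{2(1-t_1)}\Big(1+\ln\frac{t_1}{t_0}+\frac1{t_1}\Big)\le\frac{(1+6\epsilon)q^2LB}2\le(1-6\epsilon)B,$$
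where we used $1/t_1=\epsilon^2L$. Each term is at most $q\epsilon^4B$, so the variance is at most $q\epsilon^4B^2$. Chebyshev's inequality gives a failure probability of $O(q\epsilon^2)=O(\epsilon^7)$.

(b) Such a stand-in contributes at most $qB\big(z_i(\max\{\tau_i,t_0\})+z_i(s_i)\big)$. The mean demand is thus $O(gqL)B=O(\epsilon^2)B$. Apply Markov's inequality. ∎

Let $H$ be the set of stand-ins whose bids are at most their offers. The next lemma says that they recover almost the whole value of the sample.

**Lemma 10.** *With probability $1-O(\epsilon)$, we have $V(H)\ge(1-12\epsilon)N-11v/\epsilon^2$.*

The proof is in Appendix C.

**Lemma 11.** *$\mathbb E[V(\mathcal S)]\ge(1-O(\epsilon))\,q\,\mathrm{OPT}$.*

*Proof.* Let $\mathcal G$ consist of the identities and all random data of the active scouts and the stand-ins. It determines $W$ and $H$. Remove these users from a fixed optimal set, and call the remainder $O$. Each user is removed with probability at most $t_1+g$. By submodularity, $\mathbb E[V(O)]\ge(1-t_1-g)\mathrm{OPT}$.

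Order $O$, and let $y_o$ be the marginal value of $o$ over the union of $W$, $H$ and its predecessors. Then
$$V(O)-N-V(H)\le\sum_{o\in O}y_o\le\mathrm{OPT}.$$
Let $P$ be the set of prospects $o\in O$ with $\tau_o>t_1$ and $c_o\le\lambda_oqB\sigma_o(W)$. Put $F=V(H)+\sum_{o\in P}y_o$. If the prospects' demand fits in their purse, then $P\subseteq\mathcal S$ and $V(\mathcal S)\ge F$. In any case $V(\mathcal S)\ge F-\mathrm{OPT}$. Lemma 9(a) therefore gives
$$\mathbb E[V(\mathcal S)]\ge\mathbb E[F]-O(\epsilon^7)\mathrm{OPT}. \tag{2}$$

If $y_o>0$, then $y_o\le V_o(W)\le v$ implies $y_o/\sigma_o(W)\le N+v/\epsilon^4$. Also,
$$\Pr[o\in P\mid\mathcal G]\ge(1-t_1)\max\Big\{q-\frac{c_o}{B\sigma_o(W)},\,0\Big\}.$$
Put $\gamma=1-14\epsilon$. The costs in $O$ total at most $B$, so
$$\mathbb E[F\mid\mathcal G]\ge V(H)+\gamma\Big(q\sum_oy_o-N-\frac v{\epsilon^4}\Big)\ge\gamma qV(O)+(1-q)V(H)-\gamma(1+q)N-\frac v{\epsilon^4}.$$
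We have $(1-q)(1-12\epsilon)\ge\gamma(1+q)$. On the event of Lemma 10, the right side is thus at least $\gamma qV(O)-O(v/\epsilon^4)$. Outside that event we use $F\ge0$. Finally, $v/\epsilon^4\le\epsilon^6\mathrm{OPT}\le\epsilon q\,\mathrm{OPT}$. Taking expectations and applying (2) proves the lemma. ∎

Lemmas 6, 7 and 11 give the following theorem.

**Theorem 3.** *Let $L=\ln(T/\Delta)\ge L_0$. For every monotone submodular value function, OMR has response time $\Delta$ and satisfies computational efficiency, individual rationality, budget feasibility, universal truthfulness and consumer sovereignty. On $L$-large markets it is $(1+O(L^{-1/10}))\sqrt{L/2}$-competitive.*

By Theorem 2, the leading constant is optimal. If $\ln(T/\Delta)<L_0$, we can run *OMR* with $L=L_0$. Then $\lceil t_0T\rceil\le\Delta$, and the same proofs give a constant ratio. So for general submodular values in large markets, a universally truthful mechanism can have a constant ratio exactly when $\Delta=\Omega(T)$.

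## VI. Related Work

### A. Budget Feasible Mechanisms

Singer [4] introduced budget feasible mechanisms. Our sample grows by a capped, online form of his proportional share rule. Anari, Goel and Nikzad [2] proved that $1-1/e$ is optimal for large additive markets. To our knowledge, theirs is also the best published impossibility result for unrestricted online mechanisms in large submodular markets. Our quiet regions perturb their hard cost distribution. Our busy regions use the partition systems of Feige [5].

Badanidiyuru, Kleinberg and Singer [6] and Amanatidis, Kleer and Schäfer [7] obtained constant ratios under random arrivals. Charalampopoulos et al. [8], [9] obtained constant ratios with posted prices. The paper [9] also proves a nearly logarithmic lower bound, but for the larger class of XOS functions. In these works users cannot manipulate their arrival times. The closest work is [1], whose model we use.

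### B. Online Auctions and Prompt Mechanisms

Hajiaghayi et al. [10], [11] studied auctions with private arrival and departure times. Lemma 7 follows their principle that a price should ignore the user's bid and should never improve when the reported interval shrinks. Eden, Feldman and Vardi [12] treated such auctions with budgeted buyers.

Cole, Dobzinski and Fleischer [13] introduced prompt mechanisms, whose winners learn their payments when they win. Feldman et al. [14] proved lower bounds for prompt truthful matching. Our response time differs in being measured from arrival. Buchbinder, Jain and Singh [15] studied auctions that decide immediately without encouraging bidders to come late. These works concern selling goods rather than buying under a budget.

## VII. Conclusion

We have given two limits on time-truthful MCS mechanisms in large markets with random arrivals. With unlimited response time, the fraction $1-1/e$ is out of reach even for coverage. With response time $\Delta$, the optimal universally truthful ratio for submodular values is asymptotic to $\sqrt{\frac12\ln(T/\Delta)}$. We have not determined the optimal constant for unlimited response time. The sharp lower bound uses a rank function, and we do not claim it for coverage.

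## References

[1] D. Zhao, X.-Y. Li, and H. Ma, "OMG: How much should I pay Bob in truthful online mobile crowdsourced sensing?" arXiv:1306.5677, 2013.

[2] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets," in *Proc. FOCS*, 2014.

[3] R. Myerson, "Optimal auction design," *Math. Oper. Res.*, 1981.

[4] Y. Singer, "Budget feasible mechanisms," in *Proc. FOCS*, 2010.

[5] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, 1998.

[6] A. Badanidiyuru, R. Kleinberg, and Y. Singer, "Learning on a budget: Posted price mechanisms for online procurement," in *Proc. EC*, 2012.

[7] G. Amanatidis, P. Kleer, and G. Schäfer, "Budget-feasible mechanism design for non-monotone submodular objectives: Offline and online," in *Proc. EC*, 2019.

[8] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias, "A competitive posted-price mechanism for online budget-feasible auctions," in *Proc. EC*, 2025.

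[9] A. Charalampopoulos, D. Fotakis, and T. Tolias, "Repeated descent: A framework for online budget-feasible auctions," arXiv:2606.01142, 2026.

[10] M. Hajiaghayi, R. Kleinberg, and D. Parkes, "Adaptive limited-supply online auctions," in *Proc. EC*, 2004.

[11] M. Hajiaghayi, R. Kleinberg, M. Mahdian, and D. Parkes, "Online auctions with re-usable goods," in *Proc. EC*, 2005.

[12] A. Eden, M. Feldman, and A. Vardi, "Truthful secretaries with budgets," arXiv:1504.03625, 2015.

[13] R. Cole, S. Dobzinski, and L. Fleischer, "Prompt mechanisms for online auctions," in *Proc. SAGT*, 2008.

[14] M. Feldman, F. Fusco, S. Leonardi, S. Mauras, and R. Reiffenhäuser, "Truthful matching with online items and offline agents," arXiv:2211.02004, 2022.

[15] N. Buchbinder, K. Jain, and M. Singh, "Incentives in online auctions via linear programming," in *Proc. WINE*, 2010.

## Appendix

### A. Proof of Lemma 4

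The mechanism posts prices, and it stops when the remaining budget cannot cover the next one. It is therefore cost-truthful, individually rational and budget feasible. In each region it makes only the following offers.

- The first strip user is offered $\alpha$ if it arrives in the last fraction $f$ of the campaign, and $0$ otherwise. We randomize within the boundary step.
- The first $k$ part users from distinct partitions are offered $3/(ek)$ each.

Ignore the stopping rule at first. Up to errors of at most $3\eta$, the expected payment per region is $f\alpha G(\alpha)$, and $\bar c$ is $\alpha G(\alpha)-2\beta-\rho\bar\psi$. We have $G(\alpha)=e(2\beta+\rho\psi(\alpha))$ and $1-1/(e\alpha)=0.418\ldots$. By continuity, some $f\in(0.41,0.42)$ makes the expected payment exactly $\bar c$.

The quiet case contributes profit $2\beta+\rho f\psi(\alpha)\ge2\beta+0.054\rho$. In a busy region, with probability at least $1-1/k$, the first strip user arrives in the first half and at least $k$ partitions have a user. The profit is then $3(1-(1-1/k)^k)-3/e\ge\Phi$. It is always at least $-3$. So the expected profit per region is at least
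$$2\beta+0.054\rho+\eta(\Phi-4/k)\ge\Lambda+0.03\rho .$$
By Chebyshev's inequality, the stopping rule applies with probability $o(1)$. Hence $\mathbb E[V(\mathcal S)]\ge B+n(\Lambda+0.03\rho)-o(n)$. Lemma 3 completes the proof. ∎

### B. Proof of Lemma 8

Let $n$ be the number of users. First generate the times of the active scouts. Their identities are then drawn uniformly without replacement, which we do as follows. Before the $j$-th draw, rank the undrawn users by decreasing current $\mu_i$. Take the user of rank $\lceil(n-j+1)x_j\rceil$, where the $x_j$ are independent and uniform in $(0,1)$. This rank is at most $\ell_j=\lceil nx_j\rceil$.

For $s\le t_1$ and $0\le y\le n$, let $K(s,y)$ count the draws up to time $s$ with $nx_j\le y$. This variable is binomial with mean $\bar qsy$.

Consider the $O(L/\epsilon)$ grid times $s=t_0(1+\epsilon)^a\le t_1$, for $a=0,1,\dots$. For each of them, consider the values $y\le n$ at which the mean equals $\epsilon^{-3}(1+\epsilon)^b$, for $b=0,1,\dots$. By the Chernoff bound, $K(s,y)$ falls below $1-\epsilon$ times this mean with probability at most $\exp(-1/(2\epsilon)-b/2)$. These probabilities sum to $O(\epsilon^7)$. Outside the failure events, monotonicity in $y$ gives
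$$K(s,y)\ge(1-2\epsilon)\bar qsy-\epsilon^{-3} \tag{3}$$
for every grid time $s$ and all $y\in[0,n]$.

Fix a grid time $s$. Let $f(\mu)=\min\{\mu/(N_s+\mu),\epsilon^4\}$, with $f(0)=0$. Then $f$ is nondecreasing and $z_i(s)=f(\mu_i(s))$. List the values $z_i(s)$ of the users undrawn at time $s$ as $\zeta_1\ge\zeta_2\ge\cdots$, padded with zeros up to $\zeta_{n+1}$.

Suppose that the $j$-th draw occurs by time $s$ and raises the sample value by $D_j$. Then $D_j$ is the drawn user's $\mu_i$ at that moment. Later draws only remove users and lower their $\mu_i$. Hence $f(D_j)\ge\zeta_{\ell_j}$. The $D_j$ sum to $N_s$, so $\sum_jf(D_j)\le1$. Using (3) and $\zeta_1\le\epsilon^4$, we obtain
$$1\ge\sum_j\zeta_{\ell_j}=\sum_{y=1}^n(\zeta_y-\zeta_{y+1})K(s,y)\ge(1-2\epsilon)\bar qs\sum_y\zeta_y-\epsilon .$$
Finally, $Z(s)\le\sum_y\zeta_y$, and $Z$ is nonincreasing. Rounding any $s\in[t_0,t_1]$ down to the grid gives
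$$Z(s)\le\frac{(1+\epsilon)^2}{(1-2\epsilon)\bar qs}\le\frac{1+5\epsilon}s .\qquad∎$$

### C. Proof of Lemma 10

Put $w=v/\epsilon$. We use the following comparison. Let $X_j,Y_j\in[0,v]$ be adapted to a filtration. Suppose that their conditional means given the past satisfy $\bar X_j\le\kappa\bar Y_j$. Then, with probability at least $1-2e^{-1/\epsilon}$, all partial sums satisfy
$$\sum X_j\le e\kappa\Big(\sum Y_j+w\Big)+w. \tag{4}$$
Indeed, by convexity, both $\exp\big(\sum(X_j-(e-1)\bar X_j)/v\big)$ and $\exp\big(\sum((1-1/e)\bar Y_j-Y_j)/v\big)$ are supermartingales. By Ville's inequality, each ever exceeds $e^{1/\epsilon}$ with probability at most $e^{-1/\epsilon}$. Combining the two bounds gives (4).

**Step 1: Comparing stand-ins with scouts.** Label each active scout by $\tau_i$ and each stand-in by $s_i$. Both kinds of label are uniform in $(0,t_1)$. Call a stand-in *late* if $\tau_i>t_1$. Given the labeled users and their labels, their kinds are independent. The odds of active scout, late stand-in and other stand-in are
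$$\bar qt_1\ :\ g(1-t_1)\ :\ gt_1 .$$
Reveal the kinds in label order. A user's eligibility and marginal values at its label are determined before its kind is revealed.

Let $M_s$ be the sum of $\mu_i(s_i)$ over stand-ins with $s_i\le s$. Apply (4) to the increments of $M_s$ and $N_s$, with $\kappa=1/(\bar q\epsilon)$. This gives
$$M_s\le\frac4\epsilon(N_s+w)\qquad\text{for all }s\le t_1. \tag{5}$$

Let $A$ be the set of late stand-ins that are eligible at their base times. For each eligible labeled user, take its marginal value over the members of $A$ with smaller labels. Count it in $X$ if the user is a scout, and in $Y$ if it is a late stand-in. Then $\sum Y_j=V(A)$, and submodularity gives $N\le V(A)+\sum X_j$. Now (4) with $\kappa=\epsilon$ yields $N\le(1+3\epsilon)V(A)+2w$, so
$$V(A)\ge(1-3\epsilon)N-2w. \tag{6}$$
With probability $1-O(\epsilon)$, both (5) and (6) hold, and the demand in Lemma 9(b) is at most $\epsilon B/2$. We assume this from now on.

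**Step 2: Discarding small base values.** Let $\theta=\max\{\epsilon^2N,w\}$. Split $A$ into $A^+=\{i\in A:N_{s_i}\ge\theta\}$ and the remainder $A^-$. If $A^-$ is nonempty and $s$ is its largest base time, then submodularity and (5) give
$$V(A^-)\le N_s+M_s\le9\theta/\epsilon\le9\epsilon N+9w/\epsilon .$$
Together with (6), this gives $V(A^+)\ge(1-12\epsilon)N-11w/\epsilon$.

**Step 3: Checking the purses.** Every $i\in A^+$ is quoted $qB\sigma_i(W_{s_i})\ge c_i$. It remains to show that its purse suffices. A stand-in handled at a time $t\ge s_i$ with $N_t>0$ adds at most $qB\mu_i(s_i)/(\epsilon^2N_t)$ to the demand.

Suppose that some $i\in A^+$ has $s_i\le t_0$. Then $N_{t_0}\ge w$. By (5), the demand on its purse is at most
$$\frac{qBM_{t_0}}{\epsilon^2N_{t_0}}\le\frac{8qB}{\epsilon^3}\le12\epsilon^2B\le\epsilon B .$$

Suppose that some $i\in A^+$ has $s_i>t_0$. Then $N\ge w$, and the same calculation at time $t_1$ bounds the demand of the late stand-ins by $12\epsilon^2B$. The other users of this purse demand at most $\epsilon B/2$, so the total is at most $\epsilon B$.

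Hence $A^+\subseteq H$. Since $w/\epsilon=v/\epsilon^2$, the lemma follows. ∎
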